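# Transductive Local Regularization Matches PAC Learning Only at the Birthday Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jafar, Asilis, and Dughmi (COLT 2025) showed that local regularizers fail on a class built from the one-time pad when a single point is held out for testing. We ask how the power of local regularization depends on the number $k$ of held-out points, viewed as a function of the number $m$ of training points. Under a mild regularity condition, two such train/test splits make the same classes learnable if and only if their values of $m^2/(m+k)$ differ by a bounded amount. There is thus a strict hierarchy between the leave-one-out and PAC models, and it reaches the PAC model exactly when $k=\Omega(m^2)$. Quantitatively, a PAC guarantee transfers to $k$ test points at a loss of $\Theta(1+m/\sqrt k)$ in the worst case. We also determine, up to constants and for every $k$, the optimal error of local regularization on the one-time pad class. In particular, an explicit local regularizer PAC learns this class, contrary to the conjecture of Jafar et al.

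## 1 Introduction

An algorithmic template can be judged in two standard ways. In the PAC model, training and test points are drawn independently from an unknown distribution. In the transductive model, an adversary fixes a finite dataset, which is split at random into training and test points. For unrestricted learners in the realizable setting the choice hardly matters, since learners can be converted between the models at little cost (Dughmi et al., 2024). These conversions change the form of the learner, so for a fixed template the choice may matter a great deal.

One such template is *local regularization* (Asilis et al., 2024a,b). A local regularizer ranks the hypotheses separately at each test point, and predicts with the best-ranked hypothesis that fits the training data. The resulting learner can be improper, as multiclass learning sometimes requires (Daniely and Shalev-Shwartz, 2014). Jafar et al. (2025) constructed a learnable class $\mathcal H_{\rm otp}$ on which every local regularizer has constant leave-one-out error. They conjectured that the same class defeats local regularizers in the PAC model, and noted that otherwise the two models would be separated. Hou (2026) then found a different class that defeats local regularizers in the PAC model. Hou's class is hard in both models, so it settles neither the conjecture nor the separation.

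These works consider the two ends of a range. The transductive model of Vapnik (1998) has $m$ training points and any number $k$ of test points. It is the leave-one-out model when $k=1$, and tends to the PAC model as $k\to\infty$. The argument of Jafar et al. depends on exactly one point being hidden, which suggests a question. *How many points must be held out before local regularizers can learn everything they learn in the PAC model?*

We answer this by classifying train/test splits. Let $\mathsf{LR}(\kappa)$ be the collection of classes that a local regularizer can learn with $\kappa(m)$ test points. For mildly regular $\kappa$ and $\lambda$, Theorem 4.6 states that
$$\mathsf{LR}(\lambda)\subseteq\mathsf{LR}(\kappa)\quad\Longleftrightarrow\quad \sup_m\left(\frac{m^2}{m+\kappa(m)}-\frac{m^2}{m+\lambda(m)}\right)<\infty .$$
Hence a split is equivalent to leave-one-out exactly when $\kappa$ is bounded, and to PAC learning exactly when $\kappa(m)=\Omega(m^2)$. In between, $\mathsf{LR}(\lceil m^\alpha\rceil)$ grows strictly with $\alpha\in[0,2]$. Even an 80/20 split makes more classes learnable than a 90/10 split. Theorem 4.7 gives the optimal loss, $\Theta(1+m/\sqrt k)$, in transferring a PAC guarantee to $k$ test points.

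We then locate $\mathcal H_{\rm otp}$ in this hierarchy. By Theorem 5.3, the optimal error of a local regularizer on it is
$$\Theta\left(\frac{\log(m+1)}{k\log(1+m/k)}\right).$$
The class therefore becomes learnable as soon as $k$ tends to infinity, however slowly. In the PAC model the optimal error is $\Theta(\log m/m)$, which refutes the conjecture.

The quantity $m^2/(m+k)$ is familiar from the birthday problem. It governs the total variation distance between sampling with and without replacement (Diaconis and Freedman, 1980), as Tolstikhin and Lopez-Paz (2016) note in their study of transductive minimax rates. Bernasconi et al. (2025) use birthday collisions to show that particular online algorithms for i.i.d. data can fail on randomly ordered data. Our separations concern learnability: *every* local regularizer fails under one split, while a single one succeeds on *every* instance under the other. For the first part we adapt the four-cycle coupling of Jafar et al. to a linear code. For the second we add hypotheses that confine the failure to one moment of the sampling process, and prove that collisions make this moment hard to hit.

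## 2 Preliminaries

### 2.1 Notation

We write $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. Logarithms are natural, and constants hidden by $O(\cdot)$ are absolute. We often apply Chebyshev's inequality to binomial and hypergeometric variables, whose variance is at most their mean. We also use two standard estimates.

**Lemma 2.1.**

(a) A sum of independent Bernoulli variables with total variance $\sigma^2>0$ takes any given value with probability at most $1/\sigma$.

(b) A sum of $k$ independent geometric variables, each with success probability at most $q\le 1/2$, takes any given value with probability at most $2q/\sqrt k$.

*Proof.* Each point probability is at most $\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi(s)|\,ds$, where $\varphi$ is the characteristic function. On this interval $1-\cos s\ge 2s^2/\pi^2$. In (a) this gives $|\varphi(s)|\le e^{-2\sigma^2s^2/\pi^2}$. In (b) the case $k=1$ is clear, and for $k\ge2$,
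$$|\varphi(s)|\le\Big(1+\frac{2s^2}{\pi^2q^2}\Big)^{-k/2}\le\Big(1+\frac{ks^2}{\pi^2q^2}\Big)^{-1}.$$
Integrate these bounds over $\mathbb R$. ∎

### 2.2 Local Regularization

Throughout, the domain $\mathcal X$ and the class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ are countable, and data is labeled by a target $h^*\in\mathcal H$.

**Definition 2.2.** A **local regularizer** is a map $\psi:\mathcal H\times\mathcal X\to\mathbb R_{\ge0}$. Given a nonempty training set $T$ and a test point $x$, its *minimizers* are the hypotheses minimizing $\psi(\cdot,x)$ among those consistent with $T$. We require that minimizers exist. We say that $\psi$ **errs** if some minimizer $h$ has $h(x)\ne h^*(x)$.

Whether $\psi$ errs does not depend on the order of the training points or on their multiplicities.

### 2.3 Learning with Many Test Points

An *instance* consists of a target $h^*$ and a sequence $S\in\mathcal X^{m+k}$, in which points may repeat. Let $X_1,\dots,X_{m+k}$ be a uniformly random ordering of $S$. The first $m$ entries are used for training. By symmetry, the expected error on the remaining $k$ entries is the probability of error at $X_{m+1}$.

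**Definition 2.3.** Let $\varepsilon_\psi(m,k)$ be the supremum, over instances of size $m+k$, of the probability that $\psi$ errs at $X_{m+1}$ when trained on $X_1,\dots,X_m$. Define $\varepsilon_\psi(m,\infty)$ in the same way, with the $X_i$ drawn i.i.d. from an arbitrary distribution.

**Lemma 2.4.** $\varepsilon_\psi(m,k)$ is nonincreasing in $k$ and converges to $\varepsilon_\psi(m,\infty)$.

*Proof.* For $k<\ell\le\infty$, conditioning on the multiset of the first $m+k$ entries shows that $\varepsilon_\psi(m,\ell)\le\varepsilon_\psi(m,k)$. Conversely, $m+1$ independent uniform indices in $[m+k]$ are distinct with probability at least $1-\binom{m+1}2/(m+k)$. When distinct, they are distributed as the start of a random ordering. ∎

**Definition 2.5.** A **schedule** is a nondecreasing function $\kappa:\mathbb N\to\mathbb N\cup\{\infty\}$ such that, for some constant $c$ and all $m$,
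$$\kappa\big(m+\lfloor m/\kappa(m)\rfloor\big)\le\kappa(m)+c. \tag{1}$$
We write $\mathcal H\in\mathsf{LR}(\kappa)$ if some local regularizer for $\mathcal H$ has $\varepsilon_\psi(m,\kappa(m))\to0$.

Condition (1) excludes abrupt jumps, and is vacuous where $\kappa(m)>m$. It holds for $\kappa=\infty$ and for $\lceil a\,m^\alpha\log^\beta(m+1)\rceil$ with $a>0$ and $\alpha,\beta\ge0$.

**Remark 2.6.** $\mathsf{LR}(1)$ and $\mathsf{LR}(\infty)$ are the transductive and PAC notions of Jafar et al., which require success under every way of breaking ties. Indeed, take two tie-breaking rules that predict different labels whenever the minimizers disagree. Whenever $\psi$ errs in our sense, one of these two rules is wrong.

We measure the distance between $k$ and $\ell$ test points by
$$\Delta_m(k,\ell)=\frac{m^2}{m+k}-\frac{m^2}{m+\ell},\qquad\text{where } \frac{m^2}{m+\infty}=0 .$$

### 2.4 GBDLS Classes

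Following Jafar et al., a class is **generalized binary with distinct label sets** (GBDLS) if each hypothesis uses at most two labels and no two hypotheses use the same set of labels. In such a class, a training set showing two labels determines the target.

Call the test point an *outlier* if all training points share one label and the test point has another. Among $m+1\ge3$ entries, at most one can play this role. By exchangeability,
$$\Pr[X_{m+1}\text{ is an outlier}]\le\frac1{m+1}\qquad(m\ge2). \tag{2}$$
Thus an unrestricted learner has error at most $1/(m+1)$ on any GBDLS class, under every split. All of our hard classes are GBDLS.

## 3 Reductions Between Splits

We first show how an adversary can simulate a small test set inside a larger one by repeating points. Throughout this section, $\psi$ is an arbitrary local regularizer, $\varepsilon=\varepsilon_\psi$, and $n=m+k$.

**Lemma 3.1.** If $m\le k<\ell\le\infty$, then $\varepsilon(m,k)\le e^{4\Delta_m(k,\ell)}\,\varepsilon(m,\ell)$.

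*Proof.* Take an instance of size $s\ge 2m$ and duplicate a uniformly random entry. In a random ordering, both copies fall among the first $m+1$ positions with probability $z_s=\frac{m(m+1)}{s(s+1)}\le\frac12$. Otherwise, by symmetry, these positions hold a uniformly random tuple of distinct entries of the original instance. Hence
$$\varepsilon(m,s+1-m)\ge(1-z_s)\,\varepsilon(m,s-m)\ge e^{-2z_s}\varepsilon(m,s-m).$$
For finite $\ell$, iterate this inequality and use
$$\sum_{s=m+k}^{m+\ell-1}z_s=\frac{m+1}m\Delta_m(k,\ell)\le2\Delta_m(k,\ell).$$
The case $\ell=\infty$ follows from Lemma 2.4. ∎

When $k$ is small, the simulation must also enlarge the training set.

**Lemma 3.2.** Let $k\le m$ and $J\ge1$, and let $s$ be an integer with $\frac m{k+J}-1<s\le\frac mk$. Then
$$\varepsilon(m,k)\le 2e\,J!\,(4J+4)^J\;\varepsilon(m+s,k+J).$$

*Proof.* Take an instance of size $n$, and append $s+J$ extra copies of the entry at a uniformly random index $I$. In a random ordering, three things are independent: the positions of the extra copies, the relative order of the original entries, and $I$.

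Let $E$ be the event that the first $m+s$ positions hold exactly $s$ extra copies and the next position holds an original. Then
$$\Pr[E]=\frac{\binom{m+s}{s}\binom{k+J-1}{J}}{\binom{n+s+J}{s+J}}=\prod_{i=1}^s\frac{m+i}{n+i}\cdot\prod_{i=1}^J\frac{s+i}{n+s+i}\cdot\binom{k+J-1}J .$$
The first product is at least $(1+k/m)^{-s}\ge1/e$. Each factor of the second is at least $\frac{s+1}{4m}\ge\frac1{4(k+J)}$. The binomial coefficient is at least $k^J/J!$. Therefore $\Pr[E]\ge\big(e\,J!\,(4J+4)^J\big)^{-1}$.

For every order of the originals, $I$ is among the first $m$ of them with probability $m/n\ge1/2$. When this and $E$ both occur, the training set consists of the first $m$ originals, up to repetition, and the test point is the next original. ∎

**Lemma 3.3.** For all $m,k\in\mathbb N$,
$$\varepsilon(m,k)\le 8\big(1+m/\sqrt k\big)\sup_{t\ge m}\varepsilon(t,\infty).$$

*Proof.* Take an instance of size $n$, and sample its indices uniformly with replacement. Let $\tau$ be the time at which the $(m+1)$-st distinct index appears. The order of first appearances is uniform and independent of $\tau$. Hence $\varepsilon(t,\infty)\ge\Pr[\tau=t+1]\,\varepsilon(m,k)$ for all $t\ge m$.

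Since $\tau$ is a sum of independent geometric variables,
$$\operatorname{Var}\tau=\sum_{r=1}^m\frac{rn}{(n-r)^2}\le mn\sum_{i=k}^{n-1}\frac2{i(i+1)}=\frac{2m^2}k .$$
By Chebyshev's inequality, a set of at most $1+4\sqrt2\,m/\sqrt k$ values of $\tau$ carries probability at least $3/4$. One of these values has probability at least $1/(8+8m/\sqrt k)$. ∎

## 4 The Hierarchy of Splits

We now construct, for each $m\ge2$ and $k\ge1$, a finite class that is hard with $m$ training points and $k$ test points. The class becomes easy when the split moves far away in the distance $\Delta_m$.

### 4.1 The Hypothesis Class

Let $n=m+k$. Fix vectors $v_1,\dots,v_n\in\mathbb F_2^{m+1}$ such that at least a quarter of the $(m+1)$-subsets of $[n]$ index a basis. Such vectors exist because $m+1$ uniformly random vectors form a basis with probability $\prod_{i=1}^{m+1}(1-2^{-i})>1/4$. Call $I\subseteq[n]$ *spanning* if $\{v_i:i\in I\}$ spans $\mathbb F_2^{m+1}$.

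As in $\mathcal H_{\rm otp}$, the two labels of a hypothesis will be shares $A,B$ of a secret $A+B$. The secret is now also spread over the domain through the bits $\langle A+B,v_i\rangle$. This is the linear-code analogue of threshold secret sharing (Shamir, 1979; Massey, 1993).

**Definition 4.1.** The domain of $\mathcal G_{m,k}$ is $[n]\times\mathbb F_2$, and we call $i$ the *column* of the point $(i,b)$. The class has two kinds of hypotheses.

- For $A,B\in\mathbb F_2^{m+1}$, the **sharing hypothesis** $g_{A,B}$ is given by
$$g_{A,B}(i,b)=\begin{cases}(0,A)&\text{if }\langle A+B,v_i\rangle=b,\\(1,B)&\text{otherwise.}\end{cases}$$
We call labels of this form *shares*.
- For each share $y$ and each nonempty set of points $P$ whose columns are not spanning, the **fallback hypothesis** $f_{y,P}$ equals $y$ on $P$. Elsewhere it equals a label $\bot_{y,P}$ used by no other hypothesis.

The class is GBDLS. The private labels follow the first Cantor class of Daniely and Shalev-Shwartz (2014). We will use the following property twice.

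> $(\ast)$ At most one hypothesis takes a given share on all points of a set whose columns are spanning.

Indeed, no fallback hypothesis does so. For a sharing hypothesis, the label gives one of $A,B$, and the points give $A+B$.

**Lemma 4.2.** Every local regularizer $\psi$ for $\mathcal G_{m,k}$ has $\varepsilon_\psi(m,k)\ge1/16$.

*Proof.* For $s\in\mathbb F_2$, let the instance $(A,B,s)$ have target $g_{A,B}$ and points $(i,\langle A+B,v_i\rangle+s)$ for $i\in[n]$. All its points have the same label. Choose $(A,B,s)$ uniformly, and let $i_1,\dots,i_{m+1}$ be the first columns in an independent random ordering. These index a basis with probability at least $1/4$. Fix such columns. It suffices to show that $\psi$ then errs with probability at least $1/4$.

Let $W$ be the vector with $\langle W,v_{i_j}\rangle=0$ for $j\le m$ and $\langle W,v_{i_{m+1}}\rangle=1$. Given $A$ and $B$, put
$$c_j=\langle A+B,v_{i_j}\rangle,\qquad T_s=\{(i_j,c_j+s):j\le m\},\qquad x=(i_{m+1},c_{m+1}).$$
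The following four instances all have test point $x$.

| Target | $s$ | Training points | Label |
|---|---|---|---|
| $h_1=g_{A,B}$ | $0$ | $T_0$ | $(0,A)$ |
| $h_2=g_{A,B+W}$ | $1$ | $T_1$ | $(1,B+W)$ |
| $h_3=g_{A+W,B+W}$ | $0$ | $T_0$ | $(0,A+W)$ |
| $h_4=g_{A+W,B}$ | $1$ | $T_1$ | $(1,B)$ |

By $(\ast)$, the target of each row is the only hypothesis that fits the training points and is correct at $x$. The target of the next row, taken cyclically, also fits these training points. Success in all four rows would therefore give
$$\psi(h_1,x)<\psi(h_2,x)<\psi(h_3,x)<\psi(h_4,x)<\psi(h_1,x),$$
which is impossible. For uniform $A,B$, a uniformly chosen row is a uniformly distributed instance. So the error probability is at least $1/4$. ∎

The fallback hypotheses allow a regularizer to avoid almost all other errors. Define $\psi^\circ(h,x)=0$ if $h=f_{y,P}$ with $x\in P$, and $\psi^\circ(h,x)=1$ otherwise. For a sequence $X_1,X_2,\dots$, let $\tau$ be the first time at which the columns seen so far are spanning.

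**Lemma 4.3.** If $\psi^\circ$ errs at $X_{t+1}$ when trained on $X_1,\dots,X_t$, then $X_{t+1}$ is an outlier or $\tau=t+1$.

*Proof.* A training set showing two labels or a private label determines the target. Outliers aside, we may thus assume that all $t+1$ points are labeled by one share $y$.

If $\tau\le t$, the target is determined by $(\ast)$. If $\tau>t+1$, then $f_{y,P}$ with $P=\{X_1,\dots,X_{t+1}\}$ belongs to the class, is consistent, and has score $0$. Every minimizer is then a consistent hypothesis $f_{y',P'}$ with $X_{t+1}\in P'$. Consistency forces $y'=y$, so every minimizer is correct. ∎

### 4.2 Anticoncentration of the Spanning Time

It remains to show that no instance makes the event $\tau=t+1$ likely. The adversary controls the multiplicities of the columns and may exploit linear dependencies among them. We therefore use only two facts: supersets of spanning sets are spanning, and spanning sets have more than $m$ elements.

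**Lemma 4.4.** Let $t\ge m$ and $k<\ell\le\infty$, and put $\Delta=\Delta_m(k,\ell)$. Suppose the columns are a uniformly random ordering of a fixed sequence in $[n]^{t+\ell}$, or are i.i.d. if $\ell=\infty$. Then $\Pr[\tau=t+1]=O(\Delta^{-1/2})$.

*Proof.* If $\ell>k+n$, condition on the multiset of the first $t+k+n$ entries. This replaces $\ell$ by $k+n$ and decreases $\Delta$ by a factor of at most $2$. So assume that $j=\ell-k\le n$. Then
$$\Delta=\frac{m^2j}{n(n+j)}\le\min(j,m)\le\min(\ell,t).$$
We may also assume that $\Delta\ge1$ and that the columns present are spanning.

Put $N=t+\ell$, $a=t/N$ and $b=\ell/N$. Mark one entry from each column present, and call the other entries *duplicates*. Their number $D$ is at least $N-n$.

*Case 1: $Db\le j/4$.* If $\tau=t+1$, the first $t+1$ entries show at least $m+1$ columns. So at most $k-1$ of the last $\ell-1$ entries are first appearances, and at least $j$ of them lie in repeated columns. At most $2D$ entries lie in repeated columns. The number of these among the last $\ell$ positions is hypergeometric with mean at most $2Db\le j/2$. By Chebyshev's inequality it reaches $j$ with probability at most $2/j\le2/\Delta$.

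*Case 2: $Db>j/4$.* We first check that $V=Da^2b$ is at least $\Delta/16$. If $t\ge\ell$, then $a\ge1/2$ and $V\ge j/16\ge\Delta/16$. If $t<\ell$, then $b\ge1/2$ and
$$V\ge\frac12\Big(1-\frac nN\Big)\frac{t^2}{N}\ge\frac12\cdot\frac j{n+j}\cdot\frac{m^2}{n+j}\ge\frac\Delta4 .$$
The middle step holds because both factors increase with $t$, and $t\ge m$.

Generate the ordering by giving each entry an independent uniform timestamp in $[0,1]$. For each column $i$ present, let $\mu_i$ be its multiplicity and $u_i$ its earliest timestamp. The timestamp $\theta$ of the $\tau$-th entry is a function of $u=(u_i)$. Given $u$, the remaining $\mu_i-1$ timestamps of column $i$ are independent and uniform on $(u_i,1)$. Thus, given $u$, the variable $\tau$ is a constant plus a sum of independent Bernoulli variables, with variance
$$\sigma^2=\sum_{i:\,u_i<\theta}(\mu_i-1)\frac{(\theta-u_i)(1-\theta)}{(1-u_i)^2}\ \ge\ (1-\theta)\sum_{i:\,u_i<\theta}(\mu_i-1)(\theta-u_i).$$

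Let $M=\sum_{i:\,u_i\le a/4}(\mu_i-1)$, and let $G$ be the event that
$$\theta\ge a/2,\qquad 1-\theta\ge b/2,\qquad M\ge Da/8.$$
This event depends only on $u$. On it, $\sigma^2\ge\frac b2\cdot\frac a4\cdot\frac{Da}8=V/64$. Lemma 2.1(a) gives $\Pr[\tau=t+1\text{ and }G]\le8/\sqrt V$.

We bound the three ways in which $G$ can fail by Chebyshev's inequality.

- If $\tau=t+1$ and $\theta<a/2$, then more than $t$ timestamps lie below $a/2$. Their expected number is $t/2$, so this has probability at most $2/t$.
- If $\tau=t+1$ and $1-\theta<b/2$, then at least $\ell$ timestamps lie above $1-b/2$. Their expected number is $\ell/2$, so this has probability at most $2/\ell$.
- $M$ is at least the number of duplicates with timestamp at most $a/4$, which is binomial with mean $Da/4$. So $\Pr[M<Da/8]\le16/(Da)\le16/V$.

Each of these terms is $O(1/\Delta)$, which completes the proof. ∎

For i.i.d. samples and small $k$, a stronger bound holds, because the last few columns take a long time to arrive.

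**Lemma 4.5.** If the columns are i.i.d., then $\Pr[\tau=t+1]=O(\sqrt k/m)$ for every $t\ge m$.

*Proof.* If $k\ge n/64$, apply Lemma 4.4 with $\Delta=m^2/n$. So assume $k<n/64$. We may assume that the support of the column distribution $(p_i)$ is spanning.

Let $q_r$ be the total mass of the columns still unseen once $r$ distinct columns have appeared, and put $q=q_{m-k}$. Condition on the order of first appearances. Then $\tau=G_0+\dots+G_{R}$ for some fixed $R\ge m$, where the $G_r$ are independent and geometric with success probabilities $q_r$. Applying Lemma 2.1(b) to $G_{m-k+1},\dots,G_m$ and averaging gives
$$\Pr[\tau=t+1]\le\frac{2\,\mathbb E q}{\sqrt k}+\Pr[q>1/2].$$

Given the first $r$ distinct columns, the next one has expected mass $\sum_{i\text{ unseen}}p_i^2/q_r\ge q_r/(n-r)$, by Cauchy–Schwarz. By induction $\mathbb Eq_r\le(n-r)/n$. Hence $\mathbb Eq\le2k/n$, and the first term is at most $4\sqrt k/n$.

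For the second term, call a column *heavy* if its mass exceeds $8/n$. There are fewer than $n/8$ heavy columns. For $r\le m-k$, let $Z_r$ indicate that the $r$-th new column is heavy, or that the unseen heavy mass just before its arrival is at most $1/4$. Given the past, $Z_r=1$ with probability at least $1/4$. So $\sum_rZ_r$ stochastically dominates a binomial variable with mean $(m-k)/4\ge31n/128$.

Suppose $q>1/2$. At most $2k<n/32$ columns contribute to $q$, and those that are not heavy contribute less than $1/4$. So the unseen heavy mass exceeded $1/4$ throughout, and $\sum_rZ_r<n/8$. By Chebyshev's inequality this has probability $O(1/n)$. ∎

### 4.3 The Classification

**Theorem 4.6.** Let $\kappa$ and $\lambda$ be schedules. Then $\mathsf{LR}(\lambda)\subseteq\mathsf{LR}(\kappa)$ if and only if
$$\sup_m\Delta_m(\kappa(m),\lambda(m))<\infty.$$
If the supremum is finite, every local regularizer that learns under $\lambda$ also learns under $\kappa$. If it is infinite, some GBDLS class lies in $\mathsf{LR}(\lambda)\setminus\mathsf{LR}(\kappa)$.

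*Proof.* Suppose the supremum is at most $K$, where $K\ge1$. Fix $\psi$ and $m>4K$, and write $k=\kappa(m)$ and $\ell=\lambda(m)$. It suffices to show that
$$\varepsilon_\psi(m,k)\le K'\sup_{t\ge m}\varepsilon_\psi(t,\lambda(t))$$
with $K'$ independent of $m$. This follows from Lemma 2.4 if $\ell\le k$, and from Lemma 3.1 if $m\le k<\ell$.

Otherwise $k<\min(m,\ell)$. Then $K\ge\Delta_m(k,\ell)\ge\min(\ell-k,2m)/8$, so $\ell-k\le8K$. Put $s=\lfloor m/\ell\rfloor$ and $J=\lambda(m+s)-k$. By monotonicity and condition (1) for $\lambda$, we have $1\le\ell-k\le J\le8K+c$. Also $\frac m{k+J}-1<s\le\frac mk$. Lemma 3.2 now gives the claim.

Next suppose the supremum is infinite. Choose $2\le m_1<m_2<\cdots$ such that the numbers $\delta_i=\Delta_{m_i}(\kappa(m_i),\lambda(m_i))$ are positive and tend to infinity. Then $k_i=\kappa(m_i)$ is finite and less than $\lambda(m_i)$. Put $n_i=m_i+k_i$.

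Identify the domain of $\mathcal G_{m_i,k_i}$ with $[2n_i]$, and extend its hypotheses and $\psi^\circ$ periodically to $\mathbb N$. Give these classes disjoint label sets, and let $\mathcal H$ be their union. Then $\mathcal H$ is GBDLS. A nonempty training set is consistent only with hypotheses from the target's own block, so the preceding lemmas apply within each block.

By Lemma 4.2, every $\psi$ has $\varepsilon_\psi(m_i,\kappa(m_i))\ge1/16$ for all $i$. Hence $\mathcal H\notin\mathsf{LR}(\kappa)$.

Now run $\psi^\circ$ with $t\ge2$ training points, $\lambda(t)$ test points, and a target in block $i$. By Lemma 4.3 and (2), its error is at most $\frac1{t+1}+\Pr[\tau=t+1]$. We bound the last probability in two ways.

- It is $O(\delta_i^{-1/2})$. For $t<m_i$ it is zero, and for $t\ge m_i$ Lemma 4.4 applies with $\ell=\lambda(t)\ge\lambda(m_i)$.
- It is at most $n_i/(t+1)$, since at most $n_i$ of the first $t+1$ entries are alone in their column.

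Given $\eta>0$, the first bound is below $\eta$ for all but finitely many blocks. The second is below $\eta$ for the remaining blocks once $t$ is large. Hence $\mathcal H\in\mathsf{LR}(\lambda)$. ∎

The separation does not depend on allowing repeated points, since the hard instances of Lemma 4.2 have none. The same classes also show that Lemma 3.3 is optimal.

**Theorem 4.7.** Let $m\ge2$ and $k\in\mathbb N$. Every local regularizer $\psi$ satisfies
$$\varepsilon_\psi(m,k)\le8\big(1+m/\sqrt k\big)\sup_{t\ge m}\varepsilon_\psi(t,\infty).$$
Conversely, there is a GBDLS class on which every local regularizer has $\varepsilon_\psi(m,k)\ge1/16$, while one of them has
$$\sup_{t\ge m}\varepsilon_\psi(t,\infty)=O\Big(\frac1{1+m/\sqrt k}\Big).$$

*Proof.* The first claim is Lemma 3.3. For the second, take $\mathcal G_{m,k}$ and apply Lemma 4.2. By Lemmas 4.3 and 4.5 and (2), we have $\varepsilon_{\psi^\circ}(t,\infty)\le\min\{1,O(\sqrt k/m)\}$ for all $t\ge m$. ∎

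## 5 Learning the One-Time Pad Class

We return to the class of Jafar et al. Its domain is $\mathbb N$. For each $d$, and each pair $A,B\in\{0,1\}^{2d}$ such that $A\oplus B$ has exactly $d$ ones, $\mathcal H_{\rm otp}$ contains
$$h_{A,B}(x)=\begin{cases}(0,A)&\text{if }(A\oplus B)(\bar x)=0,\\(1,B)&\text{if }(A\oplus B)(\bar x)=1,\end{cases}$$
where $\bar x\in[2d]$ is the residue of $x$ modulo $2d$. The class is GBDLS. The proof of their main theorem, whose instances consist of the $d$ residues carrying one label, shows that
$$\varepsilon_\psi(d-1,1)\ge1/4\qquad\text{for every }\psi\text{ and every }d\ge2. \tag{3}$$

Their cycles show that at each test point some labels must be served badly. Our regularizer uses a checksum to choose these labels, so that each label is sacrificed at no more than one residue. The checksum is that of Varshamov and Tenengolts (1965).

**Definition 5.1.** For each $d$, fix a prime $p$ with $4d<p<8d$. The **checksum** of a label $y=(b,A)$ with $A\in\{0,1\}^{2d}$ is $\chi(y)=\sum_i i\,A(i)\bmod p$. The *spare label* of $h$ at $x$ is the label of $h$ other than $h(x)$. Set $\psi^\star(h,x)=0$ if the spare label has checksum $\bar x$, and $\psi^\star(h,x)=1$ otherwise.

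We use the theorem of Dias da Silva and Hamidoune (1994): if $Q\subseteq\mathbb Z_p$ and $1\le u\le|Q|$, then the sums of $u$ distinct elements of $Q$ take at least $\min\{p,\ u(|Q|-u)+1\}$ values.

**Lemma 5.2.** Suppose the training points and the test point $x$ all have label $y$, where $\chi(y)\ne\bar x$. Suppose also that together they miss at least $8$ of the $d$ residues which the target labels $y$. Then $\psi^\star$ does not err.

*Proof.* A consistent hypothesis that is wrong at $x$ has spare label $y$, and hence score $1$. So it suffices to find a consistent hypothesis of score $0$. We take $y=(0,A)$. The other case is the same with the roles of $0$ and $1$ exchanged.

Let $u\ge8$ be the number of missed residues with label $y$. Let $W\subseteq[2d]$ be the set of all $d+u$ residues that occur neither in training nor at $x$. For each $u$-subset $U\subseteq W$, put $B_U=A\oplus\mathbf 1_{W\setminus U}$. Then $h_{A,B_U}$ belongs to $\mathcal H_{\rm otp}$ and equals $y$ on the training points and at $x$.

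The string $B_U$ arises from $A\oplus\mathbf 1_W$ by flipping the bits in $U$. So the checksum of $(1,B_U)$ is a constant plus $\sum_{w\in U}\pm w$, where each sign depends only on $w$. These $d+u$ signed values are distinct modulo $p$, because $p>4d$. Since $ud+1>p$, their sums over $u$-subsets cover $\mathbb Z_p$. Some $U$ therefore gives checksum $\bar x$. ∎

Define
$$\rho(m,k)=\frac{\log(m+1)}{k\log(1+m/k)},\qquad\rho(m,\infty)=\frac{\log(m+1)}m .$$
Note that $\max\{1/k,\ \log(m+1)/m\}\le\rho(m,k)\le1$.

**Theorem 5.3.** For all $m\ge63$ and $1\le k\le\infty$, every local regularizer $\psi$ for $\mathcal H_{\rm otp}$ has $\varepsilon_\psi(m,k)\ge\rho(m,k)/128$, and
$$\varepsilon_{\psi^\star}(m,k)\le19\,\rho(m,k).$$
In particular, $\psi^\star$ PAC learns $\mathcal H_{\rm otp}$, and $\mathcal H_{\rm otp}\in\mathsf{LR}(\kappa)$ if and only if $\kappa(m)\to\infty$.

*Proof.* By Lemma 2.4 we may take $k$ finite. Write $n=m+k$, $L=\log(n/k)$ and $\rho=\rho(m,k)$, so that $k\rho L=\log(m+1)$.

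*Upper bound.* There is no error if the training set shows two labels or contains the residue of the test point $x$. By Lemma 5.2, an error therefore requires one of three events.

1. The point $x$ is an outlier.
2. All $m+1$ points have one label $y$, and $x$ is the only one with residue $\chi(y)$.
3. The training points have one label $y$, they miss at most $8$ residues with that label, and $\bar x$ is one of these.

By exchangeability, each of the first two events has probability at most $1/(m+1)$.

For the third, let $r=\lceil k\rho\rceil\le2k\rho$, and call a residue *rare* if it occurs at most $r$ times in the instance. Given the training entries, $x$ is uniform among the other $k$ entries. So event 3 occurs with $\bar x$ rare with probability at most $8r/k\le16\rho$. If $\bar x$ is not rare, event 3 requires $r$ other entries with this residue to avoid the training set. Given the test entry, this has probability at most $(k/n)^r\le1/(m+1)$. The total is at most $16\rho+3/(m+1)\le19\rho$.

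*Lower bound.* We embed the instances of (3) by coupon collection. This device is known from ERM lower bounds (Auer and Ortner, 2007), and Jafar et al. discuss it for this class.

Let $\pi_r=\prod_{i=0}^{r-1}\frac{k-i}{n-i}$ be the probability that $r$ given entries all avoid the training set. Let $r\in[k]$ now be the largest integer with $\pi_r\ge r/n$. It exists because $r=1$ qualifies.

We claim that $r\ge k\rho/6$. This is clear if $r\ge k/2$. Otherwise each factor of $\pi_{r+1}$ is at least $(1+2m/k)^{-1}\ge e^{-2L}$. Put $z=(r+1)L$. By the maximality of $r$ and the inequality $L\ge m/n$,
$$e^{-2z}\le\pi_{r+1}<\frac{r+1}n\le\frac zm .$$
Hence $m+1<1+ze^{2z}\le e^{3z}$. This gives $2r\ge r+1>k\rho/3$, as claimed.

It follows that $\pi_r\le e^{-rL}\le(m+1)^{-1/6}\le1/2$. Put $d=1+\lfloor1/(2\pi_r)\rfloor$. Then $2\le d\le1/\pi_r\le n/r$, and $w=(d-1)\pi_r$ lies in $[1/4,1/2]$.

Take any instance of size $d$. Expand it to size $n$ by giving one uniformly random entry $n-(d-1)r\ge r$ copies, and every other entry $r$ copies. Let $E$ be the event that the training set covers all but one of the $d$ entries, and that the test point is a copy of the remaining one.

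Consider one of the $d-1$ entries given $r$ copies. With probability $\pi_r\cdot r/k$, it avoids the training set and supplies the test point. Conditioned on this, each other entry avoids the training set with probability at most $\pi_r$. Therefore
$$\Pr[E]\ge w(1-w)\frac rk\ge\frac3{16}\cdot\frac\rho6=\frac\rho{32}.$$
Given $E$, the uncovered entry is uniform by symmetry, so $\psi$ faces exactly the leave-one-out problem on the original instance. By (3),
$$\varepsilon_\psi(m,k)\ge\frac\rho{32}\,\varepsilon_\psi(d-1,1)\ge\frac{\rho}{128}.$$

Finally, $\rho(m,k)$ is at least $1/k$, is nonincreasing in $k$, and is at most $2/k$ when $k\le\sqrt m$. So $\rho(m,\kappa(m))\to0$ exactly when $\kappa(m)\to\infty$. ∎

## 6 Conclusion

For local regularizers, the leave-one-out and PAC models are the two ends of a hierarchy, indexed by $m^2/(m+k)$ up to bounded differences. The one-time pad class is hard only at the bottom level, while classes built from linear codes separate every pair of levels. Our separating classes use infinitely many labels, and the separations exploit the fact that the size of the training set is fixed exactly. It would be interesting to find the corresponding classification when this size is itself random, and to characterize the GBDLS classes at each level.
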